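\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Anonymity without additivity in sharing broadcasting revenues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what anonymity guarantees in sharing the broadcasting revenues of a league once additivity and non-negativity are weakened to monotonicity (no team loses when audiences grow). We compare it with symmetry (equal total audiences receive equal awards). With at least five teams, monotonicity, null team and symmetry characterize the equal-split rule, and a home-away version of symmetry yields the split rules. Both results fail with three or four teams. We then expand each team into a large group of teams with its aggregate audiences, leaving free how these are spread over individual games, and determine all allocations that can be approached. Under monotonicity and anonymity, they are those that divide each game, in its own proportions, among the home team, the away team and a common pool. Under monotonicity and symmetry, they are those that weakly narrow the gaps of the equal-split allocation without reversing them. In particular, there are large leagues in which all teams have the same home and away audiences, and yet an anonymous monotonic rule gives almost all the revenue to half of the teams.
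\end{abstract}

\section{Introduction}

Most professional leagues sell their television rights as a package and must then agree on how to divide the proceeds. Two demands on such an agreement are hard to dispute. It should not refer to the names of the clubs, and no club should be harmed when the league attracts more viewers. This paper studies how much the two demands determine.

We use the \textit{broadcasting problem} of Berganti\~{n}os and Moreno-Ternero (2020a), in which a rule divides the total audience of a double round-robin tournament on the basis of the audience of each game. Berganti\~{n}os and Moreno-Ternero (2026) survey the literature on this model.

Our starting point is Berganti\~{n}os and Moreno-Ternero (2024a). They compare \textit{anonymity} with three other impartiality axioms. The strongest of the three is \textit{symmetry}, which pays the same to teams with the same total audience. Anonymity and symmetry are logically independent, but under \textit{additivity} they have similar effects. For instance, together with \textit{null team} and \textit{non-negativity}, symmetry leads to the \textit{equal-split rule}, which halves each game, and anonymity leads to the \textit{split rules}, which divide all games in a fixed proportion between host and visitor. All that anonymity adds is a distinction between venues.

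Is this closeness a feature of the two axioms, or is it produced by additivity? To find out, we replace additivity and non-negativity by one of their consequences, \textit{monotonicity}: if no audience falls, then no award falls.

Symmetry turns out not to need additivity. With at least five teams, monotonicity, null team and symmetry characterize the equal-split rule. If equal awards are required only when both the home and the away audiences of two teams coincide, we obtain the split rules (Theorem \ref{split}). The number five cannot be lowered. Without null team, and with three or more teams, a monotonic symmetric rule never gives the $k$ most watched teams more, in total, than the equal-split rule does (Theorem \ref{top}).

Anonymity behaves very differently. Call a problem \textit{balanced} if all teams have the same home audience and the same away audience. The additive anonymous rules just mentioned pay all teams equally in such a problem. Yet there is a balanced problem with twenty teams in which an anonymous monotonic rule pays one team $80\%$ more than the average (Proposition \ref{finite}).

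Our main result describes all that can happen in large leagues. We replace each team by a group of teams that inherit its audiences against every group, and we let the groups grow. Both the rule and the distribution of audiences over individual games may vary. The allocations that can be approached under monotonicity and anonymity are exactly those in which each game is divided among its host, its visitor and an equally shared pool, in proportions that may change arbitrarily from game to game (Theorem \ref{main}). With additivity the three recipients are the same, but the proportions are common to all games. Thus anonymity accounts for the recipients, and additivity for the common proportions. The set does not shrink if we add \textit{order preservation}, or if we keep additivity for problems that rank the games alike. Under symmetry the set is different: the gaps of the equal-split allocation can be narrowed, and nothing else (Theorem \ref{sym}).

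We close with the nearest earlier work. Monotonicity axioms for this model are studied by Berganti\~{n}os and Moreno-Ternero (2022a, 2022b, 2024b), mostly alongside additivity. Additivity has been avoided through marginalist axioms in the spirit of Young (1985), which restrict who receives the revenue from extra viewers (e.g., Berganti\~{n}os and Moreno-Ternero, 2020b, 2022a). Our axiom lets that revenue go to anyone. The rules behind Theorem \ref{main} combine the egalitarian solution of Dutta and Ray (1989) with the Choquet integral (e.g., Schmeidler, 1986). Our expansions are inspired by the replicas of Debreu and Scarf (1963). Symmetric instances have been used to bound monotonic sharing methods in other models by Immorlica et al. (2008).

Section 2 presents the model. Section 3 deals with symmetry in a fixed league. Section 4 deals with anonymity and compares the two axioms in large leagues. Section 5 concludes.

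\section{The model}

There is a finite set $N$ of $n\geq 3$ teams. A \textit{problem} is a matrix $A=(a_{ij})_{i,j\in N}$ of non-negative real numbers with zero diagonal. The entry $a_{ij}$ is the audience, and also the revenue, of the game in which $i$ hosts $j$. The home, away and total audiences of $i$ are
\[
h_i(A)=\sum_{j\in N}a_{ij},\qquad v_i(A)=\sum_{j\in N}a_{ji},\qquad \alpha_i(A)=h_i(A)+v_i(A).
\]
Team $i$ is \textit{null} if $\alpha_i(A)=0$. Let $\|A\|=\sum_{i,j}a_{ij}$. For $x\in\mathbb{R}^N$ and $S\subseteq N$, let $x_S=\sum_{i\in S}x_i$. An \textit{allocation} is a vector $x$ with $x_N=\|A\|$.

Inequalities between matrices are entrywise, and $t_+=\max\{t,0\}$. The problem $\mathbf{1}^{ij}$ has audience $1$ in game $(i,j)$ and $0$ elsewhere. The problem $A^{-S}$ results from setting to zero all games that involve a member of $S$. The audience of those games is $\tau_A(S)=\|A\|-\|A^{-S}\|$.

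\subsection{Rules}

A \textbf{rule} $R$ selects an allocation for each problem. The \textbf{uniform rule} is $U_i(A)=\|A\|/n$. The \textbf{split rules} are
\[
S_i^{\lambda}(A)=(1-\lambda)h_i(A)+\lambda v_i(A),\qquad \lambda\in[0,1],
\]
and the \textbf{equal-split rule} is $ES=S^{1/2}$.

A \textit{game-by-game division} of $A$ writes each entry as a sum $a_{ij}=a_{ij}^{H}+a_{ij}^{V}+a_{ij}^{P}$ of non-negative parts, meant for the host, the visitor and the pool. It induces the allocation
\[
x_i=\sum_{j\in N}a_{ij}^{H}+\sum_{j\in N}a_{ji}^{V}+\frac{1}{n}\sum_{j,k\in N}a_{jk}^{P}.
\]
Let $\Gamma(A)$ be the set of these allocations. Let $C(A)$ be the set of those induced by divisions with an empty pool. The latter is the core of the cooperative game that assigns to each coalition the audience of its internal games (Berganti\~{n}os and Moreno-Ternero, 2020a).

\medskip\noindent\textbf{Egalitarian rule}, $E$: $E(A)$ is the unique minimizer of $\sum_i x_i^2$ over $C(A)$.

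\medskip This is the Dutta--Ray solution of that game (see also Fujishige, 1980). Every division with an empty pool that induces $E(A)$ has the following property, as otherwise a small transfer would reduce the sum of squares:
\begin{equation}\label{poor}
E_i(A)<E_j(A)\ \Longrightarrow\ i\text{ gets all the revenue of the games between }i\text{ and }j.
\end{equation}

Our next rules apply $E$ separately to each level of audience, and pool whatever exceeds a cap $c\in(0,\infty]$. Let
\[
F_i^c(A)=\min\{E_i(A),c\}+\frac1n\sum_{j\in N}\left(E_j(A)-c\right)_+ ,
\]
so that $F^\infty=E$. For $t>0$, let $A_t$ be the problem with entry $1$ where $a_{ij}\geq t$ and $0$ elsewhere.

\medskip\noindent\textbf{Layered rules}, $L^c$: for each problem $A$,
\[
L^c(A)=\int_0^\infty F^c(A_t)\,dt .
\]

These are rules because $\int_0^\infty\|A_t\|\,dt=\|A\|$.

\begin{example}
Let $n=3$ and $A=3\cdot\mathbf{1}^{12}+\mathbf{1}^{13}$. Then $ES(A)=(2,\frac32,\frac12)$, $E(A)=(\frac32,\frac32,1)$, and $L^\infty(A)=(\frac23,\frac23,\frac23)+2(\frac12,\frac12,0)=(\frac53,\frac53,\frac23)$.
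\end{example}

\subsection{Axioms}

Each axiom applies to all problems and teams. We first recall those we need from Berganti\~{n}os and Moreno-Ternero (2024a).

\medskip
\textbf{Anonymity} $(AN)$: if $\sigma$ is a permutation of $N$ and $b_{\sigma(j)\sigma(k)}=a_{jk}$ for all $j,k$, then $R_{\sigma(i)}(B)=R_i(A)$.

\textbf{Symmetry} $(SYM)$: if $\alpha_i(A)=\alpha_j(A)$, then $R_i(A)=R_j(A)$.

\textbf{Equal treatment of equals} $(ETE)$: if $a_{ik}=a_{jk}$ and $a_{ki}=a_{kj}$ for all $k\neq i,j$, then $R_i(A)=R_j(A)$. Its \textbf{weak} version $(WETE)$ adds the premise $a_{ij}=a_{ji}$.

\textbf{Order preservation} $(OP)$: if $a_{ik}\geq a_{jk}$ and $a_{ki}\geq a_{kj}$ for all $k\neq i,j$, then $R_i(A)\geq R_j(A)$. Its \textbf{home} version $(HOP)$ adds the premise $a_{ij}\geq a_{ji}$, and its \textbf{away} version $(AOP)$ adds $a_{ji}\geq a_{ij}$.

\textbf{Null team} $(NT)$: null teams receive $0$.

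\textbf{Non-negativity} $(NN)$: $R_i(A)\geq0$.

\textbf{Additivity} $(AD)$: $R(A+B)=R(A)+R(B)$.

\medskip We use three further axioms. The first takes the place of additivity and non-negativity.

\medskip
\textbf{Monotonicity} $(MON)$: if $A\leq B$, then $R_i(A)\leq R_i(B)$ for each $i\in N$.

\medskip The second weakens symmetry so that venues may matter.

\medskip
\textbf{Home-away symmetry} $(HAS)$: if $h_i(A)=h_j(A)$ and $v_i(A)=v_j(A)$, then $R_i(A)=R_j(A)$.

\medskip The third restricts additivity to problems that never rank two games in opposite ways.

\medskip
\textbf{Comonotonic additivity} $(CA)$: if $(a_{ij}-a_{kl})(b_{ij}-b_{kl})\geq0$ for all games $(i,j)$ and $(k,l)$, then $R(A+B)=R(A)+R(B)$.

\medskip Some implications are immediate. $SYM$ implies $HAS$ and $ETE$. $OP$ implies $ETE$, $HOP$ and $AOP$. Each of these axioms implies $WETE$, as does $AN$. The pair $AD$, $NN$ implies $MON$. Either $WETE$ or $NT$ gives $R(0)=0$, and hence $NN$ when $MON$ holds.

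A rule satisfying $AD$, $NN$ and $AN$ has the form
\begin{equation}\label{general}
R_i(A)=\beta h_i(A)+\gamma v_i(A)+\delta\|A\|,\qquad \beta+\gamma+n\delta=1
\end{equation}
(Berganti\~{n}os and Moreno-Ternero, 2023). It therefore satisfies $HAS$.

The next lemma collects the consequences of monotonicity that we use repeatedly.

\begin{lemma}\label{basic}
Let $R$ satisfy monotonicity.

$(1)$ If $A\leq B$, then $R_S(B)-R_S(A)\leq\|B-A\|$ for each $S\subseteq N$. In particular, if the members of $S\neq\emptyset$ receive equal awards at $A$, and also at $B$, then each gains at most $\|B-A\|/|S|$.

$(2)$ If $R$ satisfies null team, and each team is null in $A$ or in $B$, then $R(A+B)=R(A)+R(B)$.
\end{lemma}

\begin{proof}
$(1)$ The gains are non-negative and add up to $\|B-A\|$.

$(2)$ For each $i$, one of $R_i(A)$ and $R_i(B)$ is zero. Thus $MON$ gives $R_i(A+B)\geq R_i(A)+R_i(B)$. Both sides have the same sum over $i$.
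\end{proof}

We also need the properties of the rules defined above. The monotonicity of $E$ is familiar from load balancing (e.g., Hajek, 1990), and we prove it for completeness.

\begin{lemma}\label{rules}
The rules $E$, $F^c$ and $L^c$ satisfy $MON$, $AN$ and $OP$. The rules $E$ and $L^\infty$ satisfy $NT$. Each $L^c$ satisfies $CA$.
\end{lemma}

\begin{proof}
Clearly $E$ satisfies $AN$ and $NT$.

For $MON$, let $A\leq B$, $r=E(A)$ and $r'=E(B)$. Suppose $r'_k<r_k$ for some $k$. Put $t=r'_k$, $P=\{i:r_i>t\}$ and $S=\{i\in P:r'_i\leq t\}$. Then $k\in S$ and $r'_S<r_S$. Consider the games within $P$ that involve a member of $S$. By (\ref{poor}), at $A$ the set $S$ is paid only from these games. At $B$ it receives all their revenue, because $r'_j>t$ for $j\in P\setminus S$. Hence $r'_S\geq r_S$, a contradiction.

For $OP$, let $i,j$ satisfy its premise and suppose $r_i<r_j$. By (\ref{poor}), $j$ is paid only from games against teams $k$ with $r_k\geq r_j$, and $i$ gets all the revenue of its own games against those teams. Hence $r_i\geq r_j$, a contradiction.

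The functions $\min\{\cdot,c\}$ and $(\cdot-c)_+$ are non-decreasing, so $F^c$ inherits $MON$, $AN$ and $OP$. The map $A\mapsto A_t$ commutes with permutations. It preserves null teams, inequalities between problems and weak inequalities between entries. So $L^c$ inherits the three axioms, and $L^\infty$ inherits $NT$.

Finally, fix an ordering of the games, and let $G_k$ be the $0$--$1$ problem that indicates the first $k$ games. If the audiences $a_{(1)},a_{(2)},\dots$ of $A$ are non-increasing in this ordering, then
\[
L^c(A)=\sum_{k=1}^{n(n-1)}\left(a_{(k)}-a_{(k+1)}\right)F^c(G_k),\qquad\text{where }a_{(n(n-1)+1)}=0.
\]
This expression is linear in $A$. Two problems as in $CA$ admit a common such ordering, which proves $CA$.
\end{proof}

\section{Characterizations of known rules without additivity}

Corollary 1 in Berganti\~{n}os and Moreno-Ternero (2024a) characterizes the split rules by $AD$, $AN$, $NT$ and $NN$. These four axioms imply the three in the first statement below.

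\begin{theorem}\label{split}
Let $n\geq5$.

$(1)$ A rule satisfies monotonicity, null team and home-away symmetry if and only if it is a split rule.

$(2)$ A rule satisfies monotonicity, null team and symmetry if and only if it is the equal-split rule.
\end{theorem}

\begin{proof}
The stated rules clearly satisfy the axioms. Statement $(2)$ follows from $(1)$, since $SYM$ implies $HAS$ and, at $\mathbf{1}^{12}$, forces $\lambda=\frac12$. So let $R$ satisfy $MON$, $NT$ and $HAS$. Say that $j$ is an \textit{opponent} of $i$ if $a_{ij}+a_{ji}>0$.

\textit{Step 1: two teams.} For $z=(s,t)\in\mathbb{R}^2_+$, write $|z|=s+t$, $\bar z=(t,s)$, and
\[
P^{ij}(z)=s\mathbf{1}^{ij}+t\mathbf{1}^{ji},\qquad g_{ij}(z)=R_i(P^{ij}(z)).
\]
If $\{i,j\}$ and $\{k,l\}$ are disjoint, then Lemma \ref{basic}(2) and $HAS$, applied to $P^{ij}(z)+P^{kl}(z)$, give $g_{ij}=g_{kl}$. Two pairs that are not disjoint are both disjoint from a third, because $n\geq5$. Hence all the $g_{ij}$ equal one function $g\geq0$. By $NT$,
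\begin{equation}\label{dual}
g(z)+g(\bar z)=|z|.
\end{equation}

\textit{Step 2: teams with at most two opponents.} Take distinct teams $i,j,k,p,q$, and let $B=P^{ij}(z)+P^{ik}(z')$. Lemma \ref{basic}(2) and $HAS$, applied to $B+P^{pq}(z+z')$, give $R_i(B)=g(z+z')$. By $MON$, $R_j(B)\geq|z|-g(z)$ and $R_k(B)\geq|z'|-g(z')$. The three awards add up to $|z|+|z'|$, so
\[
g(z+z')\leq g(z)+g(z').
\]
The same holds for $\bar z$ and $\bar z'$. By (\ref{dual}), the sum of the two inequalities is an equality. Thus $g$ is additive, and being non-negative it is linear. By (\ref{dual}) again, $g(s,t)=(1-\lambda)s+\lambda t$ for some $\lambda\in[0,1]$. Hence $R_i(B)=S_i^\lambda(B)$. By $MON$, in every problem $A$,
\begin{equation}\label{two}
R_i(A)\geq S_i^\lambda(A)\quad\text{whenever }i\text{ has at most two opponents.}
\end{equation}

\textit{Step 3: all positive audiences involve one team.} Let $A$ be such a problem, and let $k$ be that team. Fix $j\neq k$, and choose two further teams $i$ and $l$. Increase the audiences of the games between $k$ and $l$ until $h_k\geq h_i$ and $v_k\geq v_i$. Then increase those between $i$ and $l$ until $h_i=h_k$ and $v_i=v_k$. Call the result $B$.

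In $B$, every team other than $k$ has at most two opponents, so (\ref{two}) applies to it. By $HAS$,
\[
R_k(B)=R_i(B)\geq S_i^\lambda(B)=S_k^\lambda(B).
\]
As both $R(B)$ and $S^\lambda(B)$ are allocations, they coincide. The games of $j$ have not changed, so $R_j(A)\leq R_j(B)=S_j^\lambda(A)$. This holds for each $j\neq k$, whence $R_k(A)\geq S_k^\lambda(A)$.

\textit{Step 4: all problems.} Given $A$ and $k$, Step 3 and $MON$ yield
\[
R_k(A)\geq R_k\left(A-A^{-\{k\}}\right)\geq S_k^\lambda(A).
\]
Summing over $k$ shows that equality holds throughout.
\end{proof}

\begin{remark}
The axioms in each statement are independent. The uniform rule fails only $NT$. The rule $E$ satisfies $MON$ and $NT$. It is not a split rule, as it gives $\frac43$ rather than $2$ to team $1$ at $\mathbf{1}^{12}+\mathbf{1}^{21}+\mathbf{1}^{13}+\mathbf{1}^{31}$. Dividing $\|A\|$ in proportion to the numbers $\alpha_i(A)^2$ satisfies $SYM$ and $NT$, and is not a split rule either.
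\end{remark}

The restriction on the number of teams is also needed.

\begin{proposition}
If $n\in\{3,4\}$, the egalitarian rule satisfies symmetry. Hence both statements of Theorem \ref{split} fail.
\end{proposition}

\begin{proof}
Adding a null team does not alter the awards of $E$, so let $n=4$. Let $r=E(A)$ and $m_{ij}=a_{ij}+a_{ji}$. Suppose that $\alpha_1=\alpha_2$ and $r_1<r_2$. Let $H=\{k:r_k>r_1\}$. By (\ref{poor}), the set $H$ receives exactly the revenue of its internal games.

If $|H|=1$, then $r_2=0\leq r_1$. If $|H|=3$, then $r_1=\alpha_1=\alpha_2\geq r_2$. Otherwise we may assume $H=\{2,3\}$. Both teams are paid a positive amount from the games between them, so $r_2=r_3=m_{23}/2$ by (\ref{poor}). Then
\[
2r_1\geq r_1+r_4\geq m_{13}+m_{14}=m_{23}+m_{24}\geq2r_2 .
\]
Each case contradicts $r_1<r_2$.
\end{proof}

Without null team, many rules are monotonic and symmetric. None of them is more generous to the most watched teams than the equal-split rule.

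\begin{theorem}\label{top}
Let $n\geq3$, and let $R$ satisfy monotonicity and symmetry. If the teams are labelled so that $\alpha_1(A)\geq\dots\geq\alpha_n(A)$, then
\[
\sum_{i=1}^kR_i(A)\leq\sum_{i=1}^kES_i(A)\qquad\text{for }k=1,\dots,n.
\]
\end{theorem}

\begin{proof}
Let $d(A)=R(A)-ES(A)$, so that $d_N(A)=0$. Call $K$ a \textit{top set} of $A$ if $\alpha_i(A)\geq\alpha_j(A)$ for all $i\in K$ and $j\notin K$. We must show that $d_K(A)\leq0$ for each top set. This is trivial if $K=\emptyset$ or $K=N$.

Otherwise, let $i$ be a member of $K$ with the smallest total audience, say $a$. While two teams outside $K$ have total audience below $a$, increase a game between them until one of them reaches $a$. We end with a problem $B\geq A$ in which the games of $K$ are unchanged. Every team outside $K$ now has total audience $a$, except possibly one team $z$, which has less.

Let $M$ consist of $i$ and the teams outside $K$ with total audience $a$ in $B$. By $SYM$, $d_{K\setminus\{i\}}(B)+|M|d_i(B)+d_z(B)=0$. Together with $MON$, this gives
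\begin{equation}\label{rec}
d_K(A)\leq d_K(B)=\left(1-\frac1{|M|}\right)d_{K\setminus\{i\}}(B)-\frac{d_z(B)}{|M|}.
\end{equation}
The terms in $z$ are omitted if there is no exceptional team. Note that $K\setminus\{i\}$ is a top set of $B$.

\textit{Step 1.} Let $\mathcal{Q}$ be the class of problems in which at least two teams have the smallest total audience. For $A\in\mathcal{Q}$ the exceptional team can be avoided. If the smallest audience is $a$, take $B=A$. If not, two teams $p,q\notin K$ have the smallest audience. Run the procedure on the other teams outside $K$. If one of them is left with audience $a-e$, add $e/2$ to one of its games with $p$, and $e/2$ to one with $q$. As $e\leq a-\alpha_p(A)$, teams $p$ and $q$ have equal audiences not exceeding $a$. Raise both to $a$ through a game between them.

The resulting $B$ lies in $\mathcal{Q}$. By (\ref{rec}) and induction on $|K|$, the theorem holds on $\mathcal{Q}$.

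\textit{Step 2.} Let $z$ have the smallest total audience in an arbitrary problem $B$. We claim that $d_z(B)\geq0$. Multiply the games not involving $z$ by a factor that falls from $1$ to $0$. At $0$ no team has a larger audience than $z$. So for some factor we obtain a problem $B'\leq B$ in $\mathcal{Q}$ of which $N\setminus\{z\}$ is a top set. By $MON$ and Step 1, $d_z(B)\geq d_z(B')\geq0$.

\textit{Step 3.} By Step 2, the last term of (\ref{rec}) can be dropped for every $A$. Induction on $|K|$ completes the proof.
\end{proof}

\section{Characterizations of attainable allocations}

We first show that Theorems \ref{split} and \ref{top} fail by a wide margin under anonymity, already in leagues of ordinary size. Recall that $A$ is \textit{balanced} if $h_i(A)=v_i(A)=\|A\|/n$ for each $i$. In such a problem, every rule that satisfies $HAS$ selects $U(A)$. This includes all rules of the form (\ref{general}).

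\begin{proposition}\label{finite}
For each $n\geq5$, there are a rule $R$ satisfying monotonicity, anonymity, order preservation and null team, and a non-zero balanced problem $A$, such that
\[
R_1(A)=\left(2-\frac4n\right)\frac{\|A\|}{n}.
\]
\end{proposition}

\begin{proof}
For each problem, let
\[
\ell_{ij}=\min\{a_{ij},1\}+\min\{a_{ji},1\},\qquad s_i=\sum_j\ell_{ij},\qquad t_i=\alpha_i-s_i .
\]
All these quantities are non-decreasing in the audiences. Put $b=2n-8$ and
\[
u_i=\min\left\{1,\frac{(b-t_i)_+}{s_i+2}\right\},\qquad R_i(A)=\frac{\alpha_i}{2}+\frac12\sum_j\ell_{ij}(u_i-u_j).
\]
The transfers cancel, so $R$ is a rule. It clearly satisfies $AN$ and $NT$.

For $\theta\in[0,2]$, the function
\[
f_\theta(s,t)=t+\min\left\{s+\theta,\ (b-t)_+\frac{s+\theta}{s+2}\right\}
\]
is non-decreasing in $s\geq0$ and in $t\geq0$. We have
\[
2R_i(A)=f_0(s_i,t_i)+\sum_j\ell_{ij}(1-u_j).
\]
Each $1-u_j$ is non-negative and non-decreasing in the audiences, which gives $MON$.

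If $i,j$ satisfy the premise of $OP$, then $s_i\geq s_j$, $t_i\geq t_j$, and $\ell_{ik}\geq\ell_{jk}$ for $k\neq i,j$. With $\theta=\ell_{ij}$,
\[
2\left(R_i(A)-R_j(A)\right)=f_\theta(s_i,t_i)-f_\theta(s_j,t_j)+\sum_{k\neq i,j}(\ell_{ik}-\ell_{jk})(1-u_k)\geq0 .
\]

Now give audience $1$ to every game of team $1$. Place the other teams on a circle, and give audience $(n-2)/2$ to both games between neighbours. All other audiences are zero. The problem is balanced, with $\|A\|/n=n-1$. For $j\neq1$ we have $s_j=6$ and $t_j=b$, so $u_j=0$. Also $u_1=b/(2n)=1-4/n$. Hence $R_1(A)=(n-1)(2-4/n)$.
\end{proof}

The factor cannot exceed $2$, because $NT$ and Lemma \ref{basic}(1) give $R_i(A)\leq\alpha_i(A)$.

To obtain a complete description we turn to large leagues. For an integer $m\geq2$, replace each team $i$ by a group $N_i$ of $m$ teams. An \textbf{$m$-expansion} of $A$ is a problem $B$ for these $nm$ teams such that, for all $i,j\in N$ and $p\in N_i$,
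\[
\sum_{q\in N_j}b_{pq}=a_{ij}\qquad\text{and}\qquad\sum_{q\in N_j}b_{qp}=a_{ji}.
\]
Thus each member of $N_i$ has, against the group $N_j$, the home and away audiences that $i$ had against $j$. One example is $b_{pq}=a_{ij}/m$. In every $m$-expansion $\|B\|=m\|A\|$, and the uniform and split rules pay each member of $N_i$ what they paid $i$. Expansions of balanced problems are balanced.

An allocation $x$ for $A$ is \textbf{attainable} under a list of axioms if, for each $\varepsilon>0$, there are $m\geq1/\varepsilon$, an $m$-expansion $B$ of $A$, and a rule $R$ for $nm$ teams satisfying the axioms, such that
\[
R_p(B)\geq x_i-\varepsilon\qquad\text{for all }i\in N\text{ and }p\in N_i .
\]
The group averages $y_i=R_{N_i}(B)/m$ add up to $\|A\|$, so they then satisfy $|y_i-x_i|\leq n\varepsilon$.

The additive case serves as a benchmark. For a rule (\ref{general}) with $nm$ teams, $NN$ means that $\delta\geq0$ and $\beta,\gamma\geq-\delta$. This forces $\delta\leq1/(nm-2)$. The rule pays each member of $N_i$ the amount $\beta h_i(A)+\gamma v_i(A)+(1-\beta-\gamma)U_i(A)$. So the allocations attainable under $AD$, $NN$ and $AN$ form the convex hull of $S^0(A)$, $S^1(A)$ and $U(A)$. They come from the divisions that use the same proportions in every game.

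\begin{theorem}\label{main}
Let $A$ be a problem with $n\geq3$ teams, and let $\mathcal{I}$ be any non-empty subset of $\{AN,WETE,ETE,HOP,AOP,OP\}$.

$(1)$ An allocation is attainable under monotonicity and $\mathcal{I}$ if and only if it belongs to $\Gamma(A)$.

$(2)$ An allocation is attainable under monotonicity, null team and $\mathcal{I}$ if and only if it belongs to $C(A)$.

Both statements remain true if comonotonic additivity is added to the axioms.
\end{theorem}

\begin{proof}
\textit{Necessity.} We use the supply-demand theorem of Gale (1957) in the following form. Let $e\in\mathbb{R}^N_+$ satisfy $e_S\leq\tau_A(S)$ for all $S\subseteq N$. Then one can give non-negative parts of each game to its two teams, without exceeding its revenue, so that each team $i$ receives $e_i$ in total.

Each axiom in $\mathcal{I}$ implies $WETE$. So let $R$ satisfy $MON$ and $WETE$, and let $B$ be an $m$-expansion with group averages $y$. Let $q$ be a team with the smallest award at $B$, and let $\nu=R_q(B)\geq0$.

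Fix a non-empty $S\subseteq N$. Put $T=\bigcup_{i\in S}N_i$ and $D=B^{-T}$. The members of $T$ are null in $D$, so by $WETE$ they receive a common award $\rho$. We claim that
\begin{equation}\label{null}
\rho\leq\nu+\frac{\|A\|}{|T|}.
\end{equation}
If $q\in T$, then $\rho\leq\nu$ by $MON$. If $q\notin T$, then $q$ and the members of $T$ are all null in $D^{-\{q\}}$. There they all receive $R_q(D^{-\{q\}})\leq\nu$. Restoring the games of $q$ adds an audience of at most $\alpha_q(B)\leq\|A\|$. Lemma \ref{basic}(1) now gives (\ref{null}).

Since $\|B-D\|=m\tau_A(S)$, Lemma \ref{basic}(1) also gives
\begin{equation}\label{coal}
my_S=R_T(B)\leq|T|\rho+m\tau_A(S).
\end{equation}
From (\ref{null}), (\ref{coal}) and $\nu\leq\min_jy_j$ we obtain
\[
\sum_{i\in S}\Big(y_i-\min_jy_j\Big)\leq\tau_A(S)+\frac{\|A\|}{m}.
\]
Letting $\varepsilon\to0$, an attainable $x$ is non-negative and satisfies
\begin{equation}\label{hall}
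\sum_{i\in S}\Big(x_i-\min_jx_j\Big)\leq\tau_A(S)\qquad\text{for all }S\subseteq N.
\end{equation}
Apply Gale's theorem to $e_i=x_i-\min_jx_j$. The unassigned revenue amounts to $n\min_jx_j$. Placing it in the pool shows that $x\in\Gamma(A)$.

Under $NT$ we have $\rho=0$, so (\ref{coal}) gives $x_S\leq\tau_A(S)$ in the limit. Gale's theorem with $e=x$ leaves no revenue unassigned. Hence $x\in C(A)$.

\textit{Sufficiency.} The idea is as follows. At a given level of audience, $E$ favours teams that play few games over opponents that play many. To steer a part of a game to one group, we spread the audience of each of its members over many levels. We concentrate the audience of each opponent at a single level.

The case $A=0$ is trivial. Otherwise, fix a game-by-game division that induces $x$, with an empty pool in case $(2)$. Fix an integer $K\geq2$. Make a list of \textit{layers}, with $K$ layers for each positive part $a^H_{ij}$ or $a^V_{ij}$, and one \textit{pool layer} for each positive part $a^P_{ij}$. Number the layers $s=1,\dots,M$, with the pool layers last.

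Layer $s$ will have a positive integer $d_s$ and a weight $w_s$. If it comes from a part of size $\mu$, let
\[
w_s=\frac{\mu}{d_s}\ \text{ for a pool layer},\qquad w_s=\frac{\mu}{Kd_s}\ \text{ otherwise}.
\]
Choose the $d_s$ one after another, so large that $w_{s+1}\leq w_s/K$. If there are no pool layers, let $c=\infty$. If there are, choose a finite $c\geq1$ that is at least every $d_s$ of the other layers, and require also $d_s\geq2Kc$ for the pool layers. Let $m$ be any common multiple of the numbers $Kd_s$; it can be arbitrarily large.

We now define a $0$--$1$ problem $G_s$ for each layer. Let the layer come from a part $\mu$ of game $(i,j)$. All games of $G_s$ will have their host in $N_i$ and their visitor in $N_j$.

\textit{Case 1: a part meant for the host or the visitor.} Let $X$ be the group for which the part is meant, and let $Y$ be the other one of $N_i,N_j$. Divide $Y$ into $K$ sets of size $m/K$, one set $Y_s$ for each of the $K$ layers of this part. Divide $Y_s$ into blocks of size $d_s$, and $X$ into blocks of size $Kd_s$. There are $m/(Kd_s)$ blocks on each side, and we match them one to one. Let $G_s$ have a game for each two teams in matched blocks, one from each side.

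In $w_sG_s$, each member of $X$ has audience $w_sd_s=\mu/K$, and each member of $Y_s$ has audience $w_sKd_s=\mu$. Over the $K$ layers, every member of $X\cup Y$ therefore has audience $\mu$.

Give the fraction $K/(K+1)$ of each game of $G_s$ to its team in $X$. Then all non-null teams receive the same amount, $Kd_s/(K+1)$, so this allocation is $E(G_s)$. The amount is below $c$. Hence
\begin{equation}\label{own}
w_sF^c_p(G_s)\geq\left(1-\frac1K\right)\frac{\mu}{K}\qquad\text{for each }p\in X.
\end{equation}

\textit{Case 2: a part meant for the pool.} Divide both $N_i$ and $N_j$ into blocks of size $d_s$, match them, and define $G_s$ as before. In $w_sG_s$, every member of $N_i\cup N_j$ has audience $\mu$. At $G_s$ the rule $E$ gives $d_s/2$ to each of these $2m$ teams. As the league has $nm$ teams,
\begin{equation}\label{pool}
w_sF^c_p(G_s)\geq w_s\,\frac{2m(d_s/2-c)}{nm}\geq\left(1-\frac1K\right)\frac{\mu}{n}\qquad\text{for every team }p.
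\end{equation}

By the audience counts in the two cases, $B=\sum_sw_sG_s$ is an $m$-expansion of $A$. Put $w_{M+1}=0$. For $w_{s+1}<t\leq w_s$ we have $B_t\geq G_s$. The rule $F^c$ is monotonic and non-negative. Thus, for each $i\in N$ and $p\in N_i$,
\[
L^c_p(B)\geq\sum_{s=1}^M(w_s-w_{s+1})F^c_p(G_s)\geq\left(1-\frac1K\right)\sum_{s=1}^Mw_sF^c_p(G_s)\geq\left(1-\frac1K\right)^2x_i .
\]
The last step adds up (\ref{own}) over the layers of the parts meant for $i$, and (\ref{pool}) over the pool layers.

By Lemma \ref{rules}, $L^c$ satisfies $MON$, $CA$, $AN$ and $OP$, and hence every axiom in $\mathcal{I}$. In case $(2)$ we have $c=\infty$, so it also satisfies $NT$. As $K$ is arbitrary, $x$ is attainable.
\end{proof}

\begin{remark}
Under $MON$ and either $HOP$ or $AOP$, necessity needs no limit: $R(A)\in\Gamma(A)$ for every problem. Indeed, at $A^{-S}$ a member of $S$ receives no more than any other team, and hence at most $\min_jR_j(A)$. Lemma \ref{basic}(1) then gives (\ref{hall}) for $x=R(A)$. Likewise, $MON$ and $NT$ give $R(A)\in C(A)$, by the standard argument for population monotonic schemes (Sprumont, 1990).
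\end{remark}

Theorem \ref{main} yields sharp bounds on the inequality that anonymity permits among teams with identical aggregate audiences.

\begin{corollary}
Let $A$ be balanced, and let $S\subseteq N$ contain a fraction $\pi\leq\frac12$ of the teams. If $x$ is attainable under monotonicity and anonymity, then
\[
x_S\leq(3\pi-2\pi^2)\|A\|.
\]
If null team is added, then $x_S\leq2\pi\|A\|$. For each $N$ and each such $S$, both bounds are reached at some non-zero balanced problem.
\end{corollary}

\begin{proof}
Balancedness gives $\tau_A(S)\leq2\pi\|A\|$. The maximum of $x_S$ over $C(A)$ is $\tau_A(S)$. Over $\Gamma(A)$ it is $\tau_A(S)+\pi(\|A\|-\tau_A(S))$, which is obtained by giving $S$ its own games and pooling the rest. This proves the bounds.

For sharpness, place the teams on a circle so that no two members of $S$ are neighbours. Let each team host the next one with audience $1$, and let all other audiences be zero. This problem is balanced, and $\tau_A(S)=2\pi\|A\|$.
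\end{proof}

So in a large balanced league a small fraction of the teams can receive nearly three times the average award. Half of the teams can receive nearly everything, even under null team and order preservation.

Our last result gives the corresponding set for symmetry. The rules in its proof resemble the incentive-preserving tax schedules of Fei (1981).

\begin{theorem}\label{sym}
Let $A$ be a problem with $n\geq3$ teams. An allocation $x$ is attainable under monotonicity and symmetry if and only if
\begin{equation}\label{gaps}
0\leq x_j-x_i\leq ES_j(A)-ES_i(A)\qquad\text{whenever }\alpha_j(A)\geq\alpha_i(A).
\end{equation}
This remains true if anonymity and order preservation are added.
\end{theorem}

\begin{proof}
Let $R$ satisfy $MON$ and $SYM$, and let $B$ be an $m$-expansion. All members of a group $N_i$ receive the same award $y_i$. Let $i\neq j$ and $\Delta=\alpha_j(A)-\alpha_i(A)\geq0$.

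First, place the members of $N_i$ on a circle, and add $\Delta/2$ to the game in which each hosts the next. Their total audiences become $\alpha_j(A)$. So they now receive the same as the members of $N_j$, which is at least $y_j$. The added audience is $m\Delta/2$, so by Lemma \ref{basic}(1) each has gained at most $\Delta/2$. Hence $y_j-y_i\leq\Delta/2$.

Second, start again from $B$ and add $\Delta$ to a single game between two members of $N_i$. These two receive at least $y_i$, and the same as the members of $N_j$. By Lemma \ref{basic}(1), each member of $N_j$ has gained at most $\Delta/m$. Hence $y_j-y_i\geq-\Delta/m$. Letting $\varepsilon\to0$ gives (\ref{gaps}).

Conversely, let $x$ satisfy (\ref{gaps}). Put $\varphi(ES_i(A))=x_i$ for each $i$. Extend $\varphi$ linearly between these points, and constantly beyond them. By (\ref{gaps}), $\varphi$ is well defined, and both $\varphi(t)$ and $t-\varphi(t)$ are non-decreasing. For a league with $nm$ teams, define
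\[
R_p(B)=\varphi(ES_p(B))+\frac1{nm}\sum_q\big[ES_q(B)-\varphi(ES_q(B))\big].
\]
This rule satisfies $MON$, $SYM$, $AN$ and $OP$. At any $m$-expansion of $A$, the sum equals $m(\|A\|-x_N)=0$. So each member of $N_i$ receives exactly $x_i$.
\end{proof}

\section{Conclusion}

The similarity between anonymity and symmetry in broadcasting problems depends on additivity. Under monotonicity, symmetry still limits the most watched teams to their joint equal-split award. With null team and at least five teams, it still singles out the equal-split rule. In large expansions, anonymity only ensures that revenue which does not go to the participants of a game can be accounted for by an equally shared pool. A league that wants equal audiences to earn similar amounts cannot rely on anonymity and monotonicity alone.

Theorem \ref{main} is a limit result, and its construction uses very many teams and audiences of very different sizes. We have not determined the exact set of allocations that anonymous monotonic rules can select at a given finite problem. Nor do our results cover rules that violate monotonicity, such as concede-and-divide.

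\section*{References}

\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Berganti\~{n}os, G., Moreno-Ternero, J.D., 2020a. Sharing the revenues from broadcasting sport events. Management Science 66, 2417--2431.

Berganti\~{n}os, G., Moreno-Ternero, J.D., 2020b. Allocating extra revenues from broadcasting sports leagues. Journal of Mathematical Economics 90, 65--73.

Berganti\~{n}os, G., Moreno-Ternero, J.D., 2022a. Monotonicity in sharing the revenues from broadcasting sports leagues. European Journal of Operational Research 297, 338--346.

Berganti\~{n}os, G., Moreno-Ternero, J.D., 2022b. Separable rules to share the revenues from broadcasting sports leagues. Economics Letters 211.

Berganti\~{n}os, G., Moreno-Ternero, J.D., 2023. Decentralized revenue sharing from broadcasting sports. Public Choice 194, 27--44.

Berganti\~{n}os, G., Moreno-Ternero, J.D., 2024a. Anonymity in sharing the revenues from broadcasting sports leagues. Annals of Operations Research. arXiv:2303.17897.

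Berganti\~{n}os, G., Moreno-Ternero, J.D., 2024b. Axiomatic characterizations of the core and the Shapley value of the broadcasting game. International Journal of Game Theory 53.

Berganti\~{n}os, G., Moreno-Ternero, J.D., 2026. The economics of sportscast revenue sharing. arXiv:2601.02039.

Debreu, G., Scarf, H., 1963. A limit theorem on the core of an economy. International Economic Review 4, 235--246.

Dutta, B., Ray, D., 1989. A concept of egalitarianism under participation constraints. Econometrica 57, 615--635.

Fei, J.C.H., 1981. Equity oriented fiscal programs. Econometrica 49, 869--881.

Fujishige, S., 1980. Lexicographically optimal base of a polymatroid with respect to a weight vector. Mathematics of Operations Research 5, 186--196.

Gale, D., 1957. A theorem on flows in networks. Pacific Journal of Mathematics 7, 1073--1082.

Hajek, B., 1990. Performance of global load balancing by local adjustment. IEEE Transactions on Information Theory 36, 1398--1414.

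Immorlica, N., Mahdian, M., Mirrokni, V.S., 2008. Limitations of cross-monotonic cost-sharing schemes. ACM Transactions on Algorithms 4(2).

Schmeidler, D., 1986. Integral representation without additivity. Proceedings of the American Mathematical Society 97, 255--261.

Sprumont, Y., 1990. Population monotonic allocation schemes for cooperative games with transferable utility. Games and Economic Behavior 2, 378--394.

Young, H.P., 1985. Monotonic solutions of cooperative games. International Journal of Game Theory 14, 65--72.

\endgroup

\end{document}
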